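\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Distributed Reconstruction of Unmeasured States, up to an Affine Map, for Generic Deep Sigmoid Dynamics under Unknown Disturbances}
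\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State reconstruction is studied for a sensor network whose pooled measurements do not cover the state of an uncertain nonlinear system. The drift is an unknown deep sigmoid network with generic weights and at least $2n-1$ neurons per layer, where $n\geq2$ is the state dimension. Two unknown disturbances are present. An elementary signal, such as a sum of sinusoids or a second network with time as its input, acts on every state. A rough signal, such as a Brownian path, acts through $k<n$ channels. For channels in general position, $k+1$ independent scalar sensors are shown to determine the entire state up to a constant affine map, whereas $k$ sensors do not. Uniqueness holds among sigmoid models of every depth and width that have at most $n$ states and $k$ channels. The drift and the elementary disturbance are determined separately, up to an offset and their components in the rough channels. When $k=0$, one sensor suffices from almost every initial state. The proof rests on the Ax--Schanuel theorem. An event-triggered observer is also given, which solves one global least-squares problem over a compact model class containing the system. Its error has a H\"older bound in the trigger threshold and the modeling error on every finite horizon, and for all time under further boundedness and stability conditions.
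\end{abstract}

\section{Introduction}
In distributed state estimation, each agent of a sensor network measures part of a dynamical system and uses messages from its neighbors to recover the rest. When the dynamics are known, the agents can also recover variables that none of them measures, because the model ties those variables to the outputs. A recent example is \cite{marani}, where neural networks supply the correction terms of a distributed observer for a known nonlinear system. When the dynamics are uncertain, the model must be learned from the same partial measurements, and it is no longer clear that the unmeasured variables are determined at all.

In \cite{zegers}, Zegers, Sun, Chowdhary, and Dixon developed an event-triggered distributed observer in which a deep neural network (DNN) represents the uncertain drift, and they proved that its error is uniformly ultimately bounded. Their gain condition can hold only if the pooled sensors measure the whole state (see Remark~\ref{rem:cover}). Their analysis also treats the disturbance as a bounded residual, and they proposed learning the drift and the disturbance with separate DNNs as future work. Two questions follow. Can a DNN observer recover states that no agent measures? Can it distinguish the drift from the disturbance while doing so?

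For an unstructured drift, the first answer is no. Such models are not identifiable from partial observations \cite{loman}, and embedding and realization theorems such as \cite{aeyels,takens,sussmann} determine the state only up to a nonlinear change of coordinates. Any positive answer must use the network structure. The results in \cite{fefferman,vlacic} show that, under nondegeneracy conditions, a deep tanh network is determined by the function that it computes, but they require the input of the network to be known. The authors in \cite{albertini} identify single-layer recurrent networks from their complete input-output behavior, and \cite{defourneau} gives conditions for the minimality of such networks. These results do not cover a deep network whose input is hidden and which is observed in a single experiment under unknown forcing.

This paper answers both questions for sigmoid drifts with generic weights and layer widths of at least $2n-1$. The disturbance is the sum of an elementary signal of unknown complexity and a rough signal confined to $k$ channels. Suppose that the sensors see every rough channel and provide one further independent output. We prove that every sigmoid model with at most $n$ states and $k$ channels that reproduces the outputs on one time interval is an affine copy of the system, apart from an offset and terms in the rough channels (Theorem~\ref{thm:main}). For $k=0$, a null set of initial states is excluded. The model may have any depth, any widths, and any weights. Without the further output, every network reproduces the data (Theorem~\ref{thm:converse}). Hence, for channels in general position, the required number of sensors is $\min\{k+1,n\}$, and the elementary disturbance costs none. We then bound the error of an event-triggered observer built on this result (Theorem~\ref{thm:observer}).

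The proof uses the functional transcendence theorem of Ax \cite{ax} and his method of differential forms. The dimension count is of the kind used for exponential fields \cite{kirby}. That one sufficiently irregular input can replace all experiments is an idea from the theory of universal inputs \cite{sontagwang}, and the elimination of the rough channels follows unknown-input observer design \cite{hou}.

Section~\ref{sec:prelim} collects definitions and cited results. Sections~\ref{sec:system} and \ref{sec:objective} state the model and the goal, and Section~\ref{sec:observer} constructs the observer. Section~\ref{sec:ident} proves the identifiability theorems, Section~\ref{sec:stability} proves the error bound, and Section~\ref{sec:conclusion} discusses the limitations.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The Jacobian of $f$ is $\nabla f$, and $W_i$ is the $i$th column of a matrix $W$. Scalar functions act entrywise on vectors. ``Almost every'' refers to Lebesgue measure. The transcendence degree of a field $K$ over a subfield $\KK$ is $\td(K/\KK)$. For a finite-dimensional $\QQ$-vector space $U$ of analytic germs, let $e^U\triangleq\{e^q:q\in U\}$, and let $\rk_{\KK}U$ be the $\QQ$-dimension of $U$ modulo $\KK$.

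\subsection{Networks and Signals}
Let $\sigma(q)\triangleq e^q/(1+e^q)$. A \emph{sigmoid network} has finitely many ordered neurons $\sigma(q_1),\sigma(q_2),\dots$. Each \emph{preactivation} $q_j$ is a real affine function of the input and the preceding neurons, and the output is a real affine function of the input and all neurons. Thus, all depths, widths, and skip connections are allowed. Since $\tanh q=2\sigma(2q)-1$, tanh networks are included. Every sigmoid network is analytic and globally Lipschitz.

A \emph{tower} is a field $\CC(t,e^{q_1},\dots,e^{q_\nu})$ in which $q_1=t$ and each $q_j$ is a complex-valued analytic function belonging to $\CC(t,e^{q_1},\dots,e^{q_{j-1}})$. Its \emph{exponent space} is the $\QQ$-span of the $q_j$. Towers are closed under differentiation, and any two lie in a third. A real analytic signal is \emph{elementary} if its entries lie in a tower on an open interval containing $[0,\infty)$. Examples are the outputs of autonomous linear exosystems, chirps, and sigmoid or Gaussian networks with input $t$. The disturbance simulated in \cite{zegers} is elementary.

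A continuous signal $v$ with values in $\R^k$ is \emph{rough} if there is no interval on which $\nu(t)^\top v(t)$ is $C^1$ for some nowhere vanishing $C^1$ function $\nu$. For $k=1$, this means that $v$ is $C^1$ on no interval. A Brownian path is almost surely rough, since $\nu^\top v$ has dyadic quadratic variation $\int\|\nu\|^2>0$. Adding a $C^1$ signal preserves roughness.

\subsection{Transcendence}
\begin{fact}[{\cite[Theorem 3]{ax}}]\label{fact:ax}
If $q_1,\dots,q_\nu$ are analytic germs in any number of variables and are $\QQ$-linearly independent modulo $\CC$, then
\[
\td\big(\CC(q_1,\dots,q_\nu,e^{q_1},\dots,e^{q_\nu})/\CC\big)\geq\nu+\rank\nabla q .
\]
\end{fact}
In particular, a tower with exponent space $V$ has transcendence degree exactly $1+\rk_{\CC}V$.

\begin{fact}[{\cite[Proposition 4]{rosenlicht}}]\label{fact:ros}
Let $K\supset\CC$ be a field, let $h,h_1,\dots,h_\nu\in K$ with all $h_j\neq0$, and let $\gamma_1,\dots,\gamma_\nu\in\CC$ be $\QQ$-linearly independent. If $\sum_j\gamma_j\,\dd h_j/h_j=\dd h$ in the space of K\"ahler differentials of $K$ over $\CC$, then every $h_j$ lies in $\CC$.
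\end{fact}

\section{System Dynamics and Network Topology}\label{sec:system}
Consider the system and measurements
\begin{equation}\label{eq:plant}
\dot x=f(x)+d(t)+Bv(t)+\varepsilon(t),\qquad y_i=C_ix,\quad i=1,\dots,N,
\end{equation}
where $x\in\R^n$, $n\geq2$, $B\in\R^{n\times k}$, and $k\geq0$. Agent $i$ measures $y_i$. The stacked output is $y=Cx$, with $C$ known. The quantities $f$, $d$, $B$, $v$, $\varepsilon$, and $x(0)$ are unknown. The drift is a DNN with $\ell\geq1$ hidden layers of widths $m_1,\dots,m_\ell$:
\begin{equation}\label{eq:dnn}
s^0=x,\qquad p^r=A_rs^{r-1}+b_r,\qquad s^r=\sigma(p^r),\qquad f(x)=Ws^\ell+b_0 .
\end{equation}
Let $\theta$ collect all weights and biases. Set $m_0\triangleq n$, $m\triangleq\min_{r\geq1}m_r$, $u^r\triangleq e^{p^r}$, and $u\triangleq(u^1,\dots,u^\ell)$.

\begin{assumption}\label{as:width}
The widths satisfy $m\geq2n-1$.
\end{assumption}
\begin{assumption}\label{as:dist}
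The signal $d$ is elementary, and $v$ is rough if $k\geq1$. The residual $\varepsilon$, which includes any function reconstruction error, is continuous with $\|\varepsilon(t)\|\leq\bar\varepsilon$.
\end{assumption}
\begin{assumption}\label{as:rank}
The sensors satisfy $\rank CB=k<\rank C$.
\end{assumption}
\begin{assumption}\label{as:graph}
The communication graph is connected and undirected, and messages are relayed without loss or delay.
\end{assumption}

By Assumption~\ref{as:rank}, there are $k$ outputs $y_a=C_ax$ with $C_aB$ invertible. For almost every $B$, any $k$ independent rows of $C$ will do. After a linear change of $v$, we have $C_aB=I_k$. Then
\[
\Pi\triangleq I_n-BC_a
\]
is the projection onto $\ker C_a$ along $\im B$, and $\Pi=I_n$ when $k=0$. The row space of $C$ also contains a row $c^\top\neq0$ with $c^\top B=0$, and hence $c^\top\Pi=c^\top$.

\begin{remark}\label{rem:cover}
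The gain inequality of \cite{zegers}, evaluated at $1_N\otimes\nu$ with $C\nu=0$, reads $0\geq k_1N\|\nu\|^2$ for a constant $k_1>0$. It therefore requires $\rank C=n$. Assumption~\ref{as:rank} permits $\rank C=k+1$ for every $n>k$.
\end{remark}

\section{Objective}\label{sec:objective}
A \emph{model} is a system
\begin{equation}\label{eq:model}
\dot z=g(z)+d_g(t)+B_gv_g(t),\qquad z\in\R^{n_g},\quad n_g\leq n,
\end{equation}
with an initial state and an output matrix $C_g$. Here $g$ is any sigmoid network, $d_g$ is any elementary signal, $B_g\in\R^{n_g\times k}$ is any matrix, and $v_g$ is any continuous signal. Fix $t_f>0$. The model \emph{explains} $y$ if $C_gz(t)=y(t)$ on $[0,t_f]$.

Let $T$ be invertible with $CT=C$, and let $Ca=0$. The substitution $x=Tz+a$ turns \eqref{eq:plant} into a system with the same architecture and the same outputs. No observer can remove this ambiguity. The objective is to remove every other ambiguity in the state: each agent must produce an estimate $\hat x_i$ for which
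\begin{equation}\label{eq:error}
T\hat x_i(t)+a-x(t)
\end{equation}
is small, for one such pair $(T,a)$ that depends on neither $t$ nor $i$. If physical coordinates are needed, $n+1$ affinely independent calibration samples of $x$ determine the affine map of an exact model.

\section{Observer Development}\label{sec:observer}
Given a threshold $\delta>0$, agent $i$ broadcasts its measurement at $t_0^i=0$ and at the times
\begin{equation}\label{eq:trigger}
t_{j+1}^i\triangleq\inf\{t>t_j^i:\|y_i(t)-y_i(t_j^i)\|\geq\delta\}.
\end{equation}
Every agent relays each new message once. All agents therefore hold the same signals $\tilde y_i(t)\triangleq y_i(t_j^i)$, $t\in[t_j^i,t_{j+1}^i)$, and $\|\tilde y-y\|\leq\sqrt N\delta$. On any interval where $\|\dot x\|\leq\bar x$, the events of an agent with $C_i\neq0$ are at least $\delta/(\|C_i\|\bar x)$ apart, so they cannot accumulate.

The agents know $n$, $k$, and the choice of $C_a$. They share a family $(g_\vartheta,d_\vartheta,B_\vartheta,\zeta_\vartheta)$ indexed by a real vector $\vartheta$. Here $g_\vartheta$ is a sigmoid network on $\R^n$ of any fixed architecture, $d_\vartheta$ is elementary, $C_aB_\vartheta=I_k$, and $C_a\zeta_\vartheta=0$. For example, $d_\vartheta$ may be a second DNN with input $t$, or a sum of sinusoids with adjustable frequencies.

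\begin{assumption}\label{as:class}
The weights of $g_\vartheta$ and the quantities $B_\vartheta$, $\zeta_\vartheta$ are analytic in $\vartheta$, and $d_\vartheta(t)$ is analytic in $(t,\vartheta)$. A known compact set $\Theta$ contains a parameter at which the family equals $(f,d,B,\Pi x(0))$.
\end{assumption}

With $\Pi_\vartheta\triangleq I_n-B_\vartheta C_a$, define $\hat x(t;\vartheta,\tilde y)$ by
\begin{equation}\label{eq:observer}
\hat x=\zeta+B_\vartheta\tilde y_a,\qquad\dot\zeta=\Pi_\vartheta\big(g_\vartheta(\hat x)+d_\vartheta(t)\big),\qquad\zeta(0)=\zeta_\vartheta .
\end{equation}
No measurement is differentiated. At time $t_f$, each agent computes
\begin{equation}\label{eq:train}
\hat\vartheta\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\mathcal J(\vartheta,\tilde y),\qquad
\mathcal J(\vartheta,\tilde y)\triangleq\int_0^{t_f}\|C\hat x(t;\vartheta,\tilde y)-\tilde y(t)\|^2\,\dd t,
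\end{equation}
with a common rule for ties, and sets $\hat x_i(t)\triangleq\hat x(t;\hat\vartheta,\tilde y)$. The estimate is retrospective for $t<t_f$ and causal afterward. The loss involves only measured outputs, so the main task is to show that it also controls the unmeasured states.

\section{Identifiability Analysis}\label{sec:ident}
Throughout this section, $\varepsilon=0$.

\begin{theorem}\label{thm:main}
Fix an architecture, an elementary signal $d$, and matrices $B$, $C$ such that Assumptions~\ref{as:width} and \ref{as:rank} hold. For almost every $\theta$, the following is true for almost every $x(0)$ if $k=0$, and for every $x(0)$ and every rough $v$ if $k\geq1$.

If a model \eqref{eq:model} explains $y$, then $n_g=n$, and there are an invertible matrix $T$ and constant vectors $a$, $\beta$ such that
\begin{gather}
x(t)=Tz(t)+a\ \text{ on }[0,t_f],\qquad CT=C_g,\qquad Ca=0,\qquad\im TB_g=\im B,\label{eq:state}\\
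\Pi\big(f(T\xi+a)-Tg(\xi)\big)=\beta=\Pi\big(Td_g(t)-d(t)\big)\quad\text{for all }\xi\in\R^n,\ t\geq0.\label{eq:separate}
\end{gather}
Moreover, $x([0,t_f])$ affinely spans $\R^n$.
\end{theorem}

For $k=0$, one scalar output thus determines the state, the drift on all of $\R^n$, and the disturbance for all time, up to $(T,a,\beta)$. The freedom in \eqref{eq:separate} is unavoidable, because a constant can be moved between $g$ and $d_g$, and terms in $\im B_g$ can be absorbed by $v_g$.

The proof first shows that the neurons of the system satisfy no unexpected algebraic relations, even after arbitrary exponentials are adjoined (Lemma~\ref{lem:schanuel}). The output derivatives then force the model to reproduce most of the last layer. A dimension count carries this down to the first layer, and a residue calculation shows that the resulting change of coordinates is affine.

\subsection{Generic Weights}
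Almost every $\theta$ has the following properties.
\begin{itemize}
\item[(G1)] For each $r$ and each $\Lambda\in\QQ^{\kappa\times m_r}$ of rank $\kappa$, $\rank\Lambda A_r=\min\{\kappa,m_{r-1}\}$.
\item[(G2)] Any $n$ columns of $W$ are independent. If $k\geq1$, the entries of $A_1B_1$ are $\QQ$-linearly independent.
\item[(G3)] The gradients of $c^\top f$ at the points of $\R^n$ span $\R^n$.
\end{itemize}
Indeed, (G1) and (G2) exclude countably many proper algebraic sets. For (G3), let $\phi(\xi)\triangleq\sigma(\cdots\sigma(\xi+1)\cdots)$ with $\ell$ compositions. Some weights give $c^\top f=\sum_i\phi(x_i)$, whose gradients at $n$ suitable points are independent, and the determinant of the gradients at those points is analytic in $\theta$. We also note that $\phi'(0)>0>\phi''(0)$, since $\sigma'>0>\sigma''$ on $(0,\infty)$.

Let $\cP_r$ be the $\QQ$-span of the entries of $p^r$, and let $\cP\triangleq\sum_r\cP_r$. Fix a tower $\E_0$ containing the entries of $d$, with exponent space $V_0$. For a time $t_1$ chosen below, let $\E$ be the union of all towers of germs at $t_1$. This field contains $e^q$ whenever it contains the analytic germ $q$.

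\begin{lemma}\label{lem:indep}
Let $\KK$ be $\CC$ or $\E$. Evaluate \eqref{eq:dnn} at a vector $x$ of $n\geq1$ real analytic germs, and suppose that the rows of each $A_r$ are $\QQ$-linearly independent. If $\td(\KK(x,u)/\KK)\geq n+\rk_{\KK}\cP$, then the entries of $x$ and $u$ are algebraically independent over $\KK$, and the preactivations are $\QQ$-linearly independent modulo $\KK$.
\end{lemma}
\begin{proof}
Adjoin $x,u^1,\dots,u^\ell$ in order. The first step raises the transcendence degree by at most $n$. Adjoining $u^r$ raises it by at most the increase in $\rk_{\KK}(\cP_1+\dots+\cP_r)$, because a rational relation among exponents modulo $\KK$ puts a monomial in $\KK$. By hypothesis, all these bounds are attained. In particular, the entries of $x$ are independent.

Suppose that $x,u^1,\dots,u^{r-1}$ are independent. A nontrivial rational combination of the entries of $p^r$ is a nonconstant affine function of $s^{r-1}$, so it is transcendental over $\KK(p^1,\dots,p^{r-1})$. Layer $r$ therefore raises the rank, and hence the transcendence degree, by $m_r$.
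\end{proof}

By Fact~\ref{fact:ax}, Lemma~\ref{lem:indep} applies with $\KK=\CC$ to the coordinate functions of $\R^n$ whenever $\rank A_1=n$. Under (G1) and (G2), it also applies to the one-input network obtained by restricting \eqref{eq:dnn} to any line parallel to $B_1$.

For the next lemma, regard the entries of $x$ and $u$, or equivalently of $x$ and $s=u/(1+u)$, as indeterminates. The chain rule with $\sigma'=\sigma(1-\sigma)$ defines derivations $\partial_1,\dots,\partial_n$ of $\E_0(x,u)$. Set
\[
X_0\triangleq\partial_t+\textstyle\sum_i\big(\Pi(f+d)\big)_i\,\partial_i,\qquad Y_j\triangleq X_0^j(c^\top x)\in\E_0[s^1,\dots,s^\ell]\quad(j\geq1).
\]

\begin{lemma}\label{lem:jac}
For almost every $\theta$, the polynomial $\det(\partial Y_j/\partial s_i^\ell)_{j,i\leq m_\ell}$ is nonzero. Consequently, $s^\ell$ is algebraic over $\E_0(s^1,\dots,s^{\ell-1},Y_1,\dots,Y_{m_\ell})$.
\end{lemma}
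\begin{proof}
The determinant is polynomial in $\theta$, so one example suffices. Let every row of $A_1$ be $c^\top$ and every entry of $A_2,\dots,A_\ell$ be $1$. Choose $c^\top W_i=1$ for all $i$ and $c^\top(b_0+d)\not\equiv0$. Now replace $W$ by $\eta W$, and let $X_*$ be the value of $X_0$ at $\eta=0$. Up to a function of $t$,
\[
Y_j=\eta\textstyle\sum_iX_*^{j-1}s_i^\ell+O(\eta^2).
\]
The element $X_*p_i^\ell$ is a nonzero polynomial in the lower layers. Hence $X_*^{j-1}s_i^\ell$ involves no other neuron of layer $\ell$ and has degree exactly $j$ in $s_i^\ell$, with leading coefficient $(j-1)!\,(-X_*p_i^\ell)^{j-1}$. In the coefficient of $\eta^{m_\ell}$ in the determinant, the monomial $\prod_i(s_i^\ell)^{i-1}$ arises only from the diagonal and cannot cancel. The last claim is the Jacobian criterion for algebraic independence.
\end{proof}

\subsection{Absence of First Integrals}
This subsection is needed only for $k=0$, where no rough signal excites the system. Define a reference field $G$ and a derivation $\cD$ in the variables $(\tau,x,\Delta)\in\R\times\R^n\times\R^n$ by
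\[
G_1\triangleq1+x_2,\qquad G_i\triangleq1-\lambda_ix_1x_i,\quad\lambda_i\triangleq\pi^{i-2}\quad(2\leq i\leq n),\qquad
\cD\triangleq\partial_\tau+G\cdot\partial_x+(\nabla G\,\Delta)\cdot\partial_\Delta .
\]
The planar step below is a case of a theorem of Odani \cite{odani}, and the triangular step follows Shamsuddin \cite{shamsuddin}. Both are proved for completeness.

\begin{lemma}\label{lem:ref}
Every $H\in\CC(\tau,x)[\Delta]$ with $\cD H=0$ is constant.
\end{lemma}
\begin{proof}
First let $H$ be a polynomial. The field $G$ vanishes at $x^*=-(1,1/\lambda_2,\dots,1/\lambda_n)$, where its eigenvalues $(1\pm\sqrt5)/2,\lambda_3,\dots,\lambda_n$ are $\QQ$-linearly independent. Suppose that $H$ is nonconstant and free of $\tau$. The linear part of $\cD$ at $(x^*,0)$ then annihilates the lowest nonconstant Taylor term of $H$. This is impossible, because its eigenvalues on such terms are nonempty sums of the numbers above. If $H$ has degree $j\geq1$ in $\tau$, its leading coefficient is therefore a constant $H_j\neq0$, and $\cD H_{j-1}=-jH_j$. This fails at $(x^*,0)$. Thus, polynomial solutions are constant.

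Call a nonzero polynomial $Q$ \emph{invariant} if $\cD Q=\Lambda Q$ for a polynomial $\Lambda$. Factors of invariant polynomials are invariant. We show that every invariant $Q\in\CC[x]$ is constant.

Suppose that $Q=\sum_{i\leq j}x_1^iQ_i(x_2)$ is irreducible and invariant, with $Q_j\neq0$ and $\Lambda=\mu_0+\mu_1x_1+\mu_2x_2$. The coefficient of $x_1^{j+1}$ gives $-x_2Q_j'=\mu_1Q_j$. Thus $Q_j$ is a constant multiple of $x_2^\kappa$, and $\mu_1=-\kappa$.

If $\kappa=0$, the top homogeneous part of $Q$ is an eigenvector of the nilpotent operator $-x_1\partial_{x_2}$ with eigenvalue $\mu_2$, so $\mu_2=0$. The coefficient of $x_1^j$ then gives $-x_2Q_{j-1}'=\mu_0Q_j$, so $\mu_0=0$. Hence $\cD Q=0$, which was excluded above.

If $\kappa\geq1$, the curve $Q=0$ has a branch $x_2=w(x_1)$ that tends to zero as $x_1\to\infty$. This branch is a convergent Puiseux series, and invariance gives
\[
x_1w=1-w'-ww'.
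\]
This equation has at most one Puiseux solution vanishing at infinity, as one sees from the leading order of the difference of two solutions. It has the formal solution $\sum_{i\geq1}w_ix_1^{-i}$ with
\[
w_1=1,\qquad w_2=0,\qquad w_{i+2}=iw_i+\tfrac i2\textstyle\sum_{l=1}^{i-1}w_lw_{i-l}\geq iw_i .
\]
That series diverges, a contradiction. Thus, invariant polynomials in $x_1,x_2$ are constant.

In general, write $Q=\sum_\alpha Q_\alpha(x_1,x_2)\,x_3^{\alpha_3}\cdots x_n^{\alpha_n}$. Since $\cD$ does not raise the degree in $x_3,\dots,x_n$, we have $\Lambda\in\CC[x_1,x_2]$. A nonzero coefficient $Q_\alpha$ with $|\alpha|$ maximal is invariant and hence constant, and $\Lambda=-x_1\sum_{i\geq3}\alpha_i\lambda_i$. This determines $\alpha$ uniquely. If some $\alpha_i>0$, let $R$ be the coefficient obtained by lowering $\alpha_i$ by one. Then $\cD R+\lambda_ix_1R=-\alpha_iQ_\alpha\neq0$. The leading coefficient $R_*(x_2)$ of $R$ in $x_1$ satisfies $x_2R_*'=\lambda_iR_*$, which is impossible because $\lambda_i$ is not an integer. Thus $Q$ is constant.

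Finally, write $H=R/Q$ in lowest terms, with $Q\in\CC[\tau,x]$. Then $\cD Q=\Lambda Q$ with $\Lambda$ free of $\tau$. The leading coefficient of $Q$ in $\tau$ satisfies the same equation, so it is constant and $\Lambda=0$. Therefore $\cD Q=\cD R=0$, and both are constant.
\end{proof}

For $k=0$, extend $X_0$ to the ring $\E_0(x,u)[\Delta]$ by $X_0\Delta\triangleq\nabla f\,\Delta$.

\begin{lemma}\label{lem:nofirst}
Let $k=0$. For almost every $\theta$:
\begin{itemize}
\item[(a)] the kernel of $X_0$ in $\E_0(x,u)[\Delta]$ is $\CC$;
\item[(b)] for almost every $x(0)$, the entries of $x(t)$ and $u(t)$ are algebraically independent over $\E_0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\mathcal V_j$ be the $\CC$-span of the monomials of degree at most $j$ in $x$, $u$, and the generators of the tower $\E_0$. A nonconstant element of the kernel is $R/Q$, where, for some $j$, the elements $Q\in\mathcal V_j$ and $R\in\mathcal V_j\otimes\CC[\Delta]_{\leq j}$ are linearly independent and
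\begin{equation}\label{eq:first}
Q\,X_0R=R\,X_0Q .
\end{equation}
This equation is polynomial in $\theta$ and depends only on the flag $\CC Q\subset\CC Q+\CC R$. Such flags form a projective variety, so the parameters admitting a solution form an algebraic set. It suffices to show that this set is proper for each $j$. Suppose instead that every $\theta$ admits a solution. We let the network degenerate to $G$.

Use $2n-1$ parallel chains of neurons to compute $\phi(\eta x_i)$ for $1\leq i\leq n$ and $\phi(\eta x_1+\eta x_i)$ for $2\leq i\leq n$, and set the other inner weights to zero. Add $\eta^3\tilde A_r$ to each $A_r$, where the fixed matrices $\tilde A_r$ satisfy (G1). This changes the chain outputs by $O(\eta^3)$. Since
\[
\frac{\phi(\eta x_i)-\phi(0)}{\eta\phi'(0)}=x_i+O(\eta),\qquad
\frac{\phi(\eta x_1+\eta x_i)-\phi(\eta x_1)-\phi(\eta x_i)+\phi(0)}{\eta^2\phi''(0)}=x_1x_i+O(\eta),
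\]
suitable outer weights give networks $f_\eta$ that extend analytically to $\eta=0$ with $f_0=G$. Take $f=f_\eta/\eta$ and $t=\eta\tau$. Then $\eta X_0$ acts on functions of $(\tau,x,\Delta)$ as
\[
\cD_\eta=\partial_\tau+\big(f_\eta(x)+\eta d(\eta\tau)\big)\cdot\partial_x+(\nabla f_\eta\,\Delta)\cdot\partial_\Delta,
\]
which tends to $\cD$ as $\eta\to0$.

A basis of $\mathcal V_j$ becomes a family of analytic functions $\varphi_l(\tau,x;\eta)$. Their Taylor coefficients in $\eta$ are polynomials in $(\tau,x)$. For all small $\eta$ outside a countable set, $A_1$ has rank $n$ and the rows of each $A_r$ are $\QQ$-linearly independent, so the $\varphi_l$ are linearly independent by Lemma~\ref{lem:indep}. The determinant of their values at suitable fixed points therefore vanishes to finite order at $\eta=0$.

If the functions $\varphi_l(\cdot\,;0)$ are dependent, replace one that occurs in the relation by the corresponding combination of the $\varphi_l$ divided by $\eta$. This preserves the span for $\eta\neq0$ and lowers the order of the determinant by one. After finitely many steps, the $\varphi_l(\cdot\,;0)$ are linearly independent polynomials. (A similar limit is used in \cite{deboor}.)

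Expand solutions $Q_\eta$, $R_\eta$ of \eqref{eq:first} in this basis times monomials in $\Delta$. After scaling and subtracting a multiple of $Q_\eta$ from $R_\eta$, their coefficient vectors are orthonormal. Along a sequence $\eta\to0$, they converge to linearly independent polynomials $Q(\tau,x)$ and $R(\tau,x,\Delta)$ with $Q\cD R=R\cD Q$. This contradicts Lemma~\ref{lem:ref}.

(b) We use a Wronskian test as in \cite{pereira}. By (a), the differential field $\E_0(x,u)$ has constants $\CC$, so the Wronskian of a basis of $\mathcal V_j$ with respect to $X_0$ is nonzero. It is an element of $\E_0[x,u]$ divided by a power of $\prod_l(1+u_l)$. Choose a time at which its coefficients are finite and not all zero. By Lemma~\ref{lem:indep}, its value at that time is a nonzero analytic function of the state. The flow is a diffeomorphism, so this value is nonzero for almost every $x(0)$. The basis then remains linearly independent along the trajectory. Intersecting over $j$ proves (b).
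\end{proof}

\subsection{A Schanuel Inequality}
From now on, $\theta$ satisfies (G1)--(G3) and the conclusion of Lemma~\ref{lem:jac}. If $k=0$, then $\theta$ and $x(0)$ also satisfy the conclusions of Lemma~\ref{lem:nofirst}. Fix a model that explains $y$.

Let $C_{g,a}$ be the rows of $C_g$ that produce $y_a$. If $\nu^\top C_{g,a}B_g=0$ for some $\nu\neq0$, then
\[
\nu^\top v=\nu^\top\big(C_{g,a}(g(z)+d_g)-C_a(f(x)+d)\big)
\]
is $C^1$, contrary to roughness. After a linear change of $v_g$, we may thus assume that $C_{g,a}B_g=I_k$. Set $\Pi_g\triangleq I-B_gC_{g,a}$. The curve $\chi(t)\triangleq(t,x(t),z(t))$ satisfies
\begin{equation}\label{eq:joint}
\dot\chi=X_0(\chi)+\sum_{i=1}^k\dot y_{a,i}X_i,\qquad
X_0=\big(1,\Pi(f+d),\Pi_g(g+d_g)\big),\qquad X_i=(0,B_i,B_{g,i}).
\end{equation}
This $X_0$ extends the derivation defined before Lemma~\ref{lem:jac}. The signal $\dot y_a$ is rough, since it differs from $v$ by a $C^1$ signal.

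Let $S$ be a real analytic submanifold of least dimension that contains $\chi(I)$ for some open interval $I\subset(0,t_f)$, and fix $t_1\in I$. For $k=0$, $S$ is the curve itself. Let $\M$ be the fraction field of the complex-valued analytic germs on $S$ at $\chi(t_1)$. The manifold $S$ has two useful properties.

First, \emph{an analytic germ on $S$ that vanishes along the curve is zero}. It suffices to consider a real germ. If it were nonzero, it or one of its partial derivatives would vanish along the curve while having a nonzero differential at some point of the curve. Its zero set would then contain a smaller manifold containing an arc.

Second, \emph{$X_0,\dots,X_k$ are tangent to $S$ near $\chi(t_1)$}. For a local defining function $\varphi$ of $S$, \eqref{eq:joint} gives $X_0\varphi+\sum_i\dot y_{a,i}X_i\varphi=0$ along the curve. Each $X_i\varphi$ is $C^1$ in $t$, so roughness forces all of them to vanish along the curve, and hence on $S$. These fields therefore act as derivations of $\M$.

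\begin{lemma}\label{lem:schanuel}
Every finite-dimensional $\QQ$-space $U\supset\cP$ of analytic germs on $S$ satisfies
\begin{equation}\label{eq:schanuel}
\td\big(\E(x,U,e^U)/\E\big)\geq n+\rk_{\E}U .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove that every $U\supset V_0+\cP$ satisfies
\begin{equation}\label{eq:absolute}
\td\big(\CC(x,U,e^U)/\CC\big)\geq1+n+\rk_{\CC}U .
\end{equation}
Indeed, the left side of \eqref{eq:schanuel} is attained over some tower with exponent space $V\supset V_0$. Apply \eqref{eq:absolute} to $U+V$ and subtract the transcendence degree $1+\rk_{\CC}V$ of that tower.

\emph{Case $k\geq1$.} The iterated brackets of $X_1$ with $X_0$ are tangent to $S$, and their $(t,x)$-components are $(0,\Pi\,\partial_{B_1}^jf(x))$ for $j\geq1$. Suppose that $\nu^\top$ annihilates $B$ and all the vectors $\Pi\,\partial_{B_1}^jf(x(t_1))$. Then $\nu^\top f$ is constant on the line $x(t_1)+\R B_1$. The neurons are algebraically independent on this line by Lemma~\ref{lem:indep}, so $\nu^\top W=0$ and $\nu=0$. Since also $X_0t=1$, the map $(t,x)$ has rank $n+1$ on $S$. So does $(t,p^1)$, and Fact~\ref{fact:ax} gives \eqref{eq:absolute}.

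\emph{Case $k=0$.} Let $\FF\triangleq\E_0(x,u)\subset\M$. Choose a basis $q_1,\dots,q_\nu$ of $V_0+\cP$ modulo $\CC$, and extend it to a basis $q_1,\dots,q_{\nu+r}$ of $U$ modulo $\CC$. By Lemma~\ref{lem:nofirst}(b), $\td(\FF/\CC)=1+n+\nu$. Suppose that \eqref{eq:absolute} fails. Then adjoining $q_j$ and $e^{q_j}$ for $j>\nu$ raises the transcendence degree of $\FF$ by less than $r$.

Work in the K\"ahler differentials of $\M$ over $\CC$. Define the Lie derivative and contraction by
\[
\mathfrak L(h\,\dd q)\triangleq\dot h\,\dd q+h\,\dd\dot q,\qquad\iota(h\,\dd q)\triangleq h\dot q .
\]
The forms $\omega_j\triangleq e^{-q_j}\dd e^{q_j}-\dd q_j$ are closed, and $\mathfrak L\omega_j=0$ and $\iota\omega_j=0$. By induction along the tower and the layers, $\dd t,\dd x_1,\dots,\dd x_n,\omega_1,\dots,\omega_\nu$ span the space $\M\,\dd\FF$. Their number is $\td(\FF/\CC)$, so they form a basis.

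By our supposition, $\omega_{\nu+1},\dots,\omega_{\nu+r}$ are linearly dependent over $\M$ modulo $\M\,\dd\FF$. This subspace is preserved by $\mathfrak L$. Take a shortest relation with one coefficient equal to $1$. Applying $\mathfrak L$ gives a shorter relation, so all coefficients are constant. Hence there are $\gamma_j\in\CC$, not all zero, and coefficients $\psi_0,\psi,h_j$ in $\M$ such that
\begin{equation}\label{eq:form}
\omega\triangleq\sum_{j>\nu}\gamma_j\omega_j=\psi_0\,\dd t+\psi^\top\dd x+\sum_{j\leq\nu}h_j\omega_j .
\end{equation}

Expand $\omega$ in the differentials of a transcendence basis of $\FF$. Since $\dd\omega=0$, its coefficients are annihilated by every derivation of $\M$ over $\FF$, so they are algebraic over $\FF$. The same is therefore true of $\psi$. Modulo $\dd t,\omega_1,\dots,\omega_\nu$, the chain rule gives $\mathfrak L\,\dd x=\nabla f\,\dd x$. Thus $\mathfrak L\omega=0$ implies
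\[
\dot\psi=-(\nabla f)^\top\psi .
\]
By Lemma~\ref{lem:nofirst}(b), $\FF$ is isomorphic to the differential field $\E_0(x,u)$ in indeterminates. The linear form $\psi^\top\Delta$ has derivative zero, as do its conjugates over $\FF$. If $\psi\neq0$, their product is an element of $\FF[\Delta]$ of positive degree with derivative zero, contrary to Lemma~\ref{lem:nofirst}(a). Hence $\psi=0$. Next, $\iota\omega=0$ gives $\psi_0=0$, and $\mathfrak L\omega=0$ gives $h_j\in\CC$.

Now \eqref{eq:form} is a nontrivial relation among $\omega_1,\dots,\omega_{\nu+r}$ with complex coefficients. Write these coefficients as integer combinations of $\QQ$-linearly independent numbers. By Fact~\ref{fact:ros}, a nontrivial monomial in the $e^{q_j}$ is constant. This contradicts the choice of the $q_j$.
\end{proof}

Lemmas~\ref{lem:indep} and \ref{lem:schanuel} show that, on $S$, the entries of $x$ and $u$ are algebraically independent over $\E$, and the preactivations of $f$ are $\QQ$-linearly independent modulo $\E$.

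\subsection{Descent Through the Layers}
A \emph{frame} is a pair $(K,U)$, where $U$ is a finite-dimensional $\QQ$-space of analytic germs and $K\subset\M$ is a field of finite transcendence degree over $\E$ that contains $\E(x,U,e^U)$. Its \emph{excess} is
\[
\exc(K,U)\triangleq\td(K/\E)-\rk_{\E}U-n .
\]
By Lemma~\ref{lem:schanuel}, the excess is nonnegative when $U\supset\cP$.

Given a frame $(K_0,U_0)$, add the layers of $f$ one at a time by setting $U_r\triangleq U_{r-1}+\cP_r$ and $K_r\triangleq K_{r-1}(e^{U_r})$. Let $\kappa_r$ be the dimension of the space of rational rows $\lambda$ with $\lambda p^r\in U_{r-1}+\E$. It measures how much of layer $r$ is already present. Set
\[
\varrho_r\triangleq m_r-\kappa_r-\td(K_r/K_{r-1}).
\]

\begin{lemma}\label{lem:descent}
The numbers $\varrho_r$ are nonnegative, their sum is at most $\exc(K_0,U_0)$, and
\begin{equation}\label{eq:descent}
\kappa_1\geq\min\{\kappa_\ell,m\}-\textstyle\sum_{r<\ell}\varrho_r .
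\end{equation}
If $\kappa_1\geq n$, each entry of $x$ is a real linear combination of elements of $U_0$ plus an element of $\E$.
\end{lemma}
\begin{proof}
Layer $r$ raises the rank by $m_r-\kappa_r$ and the transcendence degree by at most that amount. Thus $\varrho_r\geq0$, and the excess drops by $\varrho_r$. The final excess is nonnegative, which bounds the sum.

There is a rational matrix $\Lambda$ of rank $\kappa_r$ such that the entries of $\Lambda p^r$ lie in $U_{r-1}+\E$. For $r\geq2$, this space is contained in $K_{r-2}$. By (G1), $K_{r-2}$ then contains $\min\{\kappa_r,m_{r-1}\}$ independent linear forms in $s^{r-1}$. Since $K_{r-1}$ is algebraic over $K_{r-2}(s^{r-1})$,
\[
\td(K_{r-1}/K_{r-2})\leq m_{r-1}-\min\{\kappa_r,m_{r-1}\}.
\]
Equivalently, $\kappa_{r-1}\geq\min\{\kappa_r,m_{r-1}\}-\varrho_{r-1}$, and iteration gives \eqref{eq:descent}. If $\kappa_1\geq n$, the matrix $\Lambda A_1$ has rank $n$, so one can solve for $x$.
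\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\cQ_j$ be the $\QQ$-span of the first $j$ preactivations of $g$, viewed on $S$, and let $\cQ$ be the span of all of them.

\emph{Step 1: The state is a linear readout of the model's state and neurons.}
The field $\E(z,e^{\cQ})$ contains $\cQ$, is preserved by $X_0$, and has transcendence degree at most $n_g+\rk_{\E}\cQ$. The identity $Cx=C_gz$ holds along the curve and hence on $S$. This field therefore contains $c^\top x$ and every $Y_j$. Adjoining $x$ raises its transcendence degree by at most $n-1$, so the frame $(\E(z,e^{\cQ},x),\cQ)$ has excess at most $n_g-1\leq n-1$.

For this frame, Lemma~\ref{lem:jac} gives $\td(K_\ell/K_{\ell-1})=0$, that is, $\kappa_\ell=m_\ell-\varrho_\ell$. Lemma~\ref{lem:descent} and Assumption~\ref{as:width} yield $\kappa_1\geq m-(n-1)\geq n$. Consequently,
\begin{equation}\label{eq:readout}
x=h(z)+a(t)\quad\text{on }S,
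\end{equation}
where $h$ is affine in $z$ and the neurons of $g$, and $a$ is real analytic with entries in $\E$.

Set $U\triangleq\cQ+\cP$. By \eqref{eq:readout}, $(\E(z,e^U),U)$ is a frame. Its excess is at most $n_g-n$ and at least zero. Thus $n_g=n$, and the following holds.
\begin{itemize}
\item[(I)] The entries of $z$, together with the exponentials of any family in $U$ that is $\QQ$-linearly independent modulo $\E$, are algebraically independent over $\E$.
\end{itemize}

\emph{Step 2: The readout uses no neurons.}
Choose \eqref{eq:readout} so that $h$ uses only the first $j$ neurons, with $j$ minimal. Let $J\triangleq\nabla h(z)$, whose entries are polynomials in those neurons. Applying $X_1,\dots,X_k$ and $X_0$ to \eqref{eq:readout} gives
\begin{equation}\label{eq:conj}
B=JB_g,\qquad\Pi\big(f(x)+d\big)=J\Pi_g\big(g(z)+d_g\big)+\dot a .
\end{equation}
Suppose that $j\geq1$. The frame $(\E(z,e^{\cQ_j}),\cQ_j)$ has excess zero, so all its $\varrho_r$ vanish. The elements of $\cQ_j$ involve only the first $j-1$ neurons, so minimality and Lemma~\ref{lem:descent} give $\kappa_1\leq n-1$. By \eqref{eq:descent}, $\kappa_\ell\leq n-1$. Hence at least $n$ indices $i$ satisfy $p_i^\ell\notin\cQ_j+\E$.

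Fix such an $i$. Choose a basis $w_1,\dots,w_\nu$ of $U$ modulo $\E$ with $w_1=p_i^\ell$ and $\cQ_j\subset\operatorname{span}_{\QQ}(w_2,\dots,w_\nu)+\E$. Choose a positive integer $L$ such that, modulo $\E$, every preactivation of $f$ and $g$ is an integer combination of the $w_l/L$. Put $E_l\triangleq e^{w_l/L}$. By (I), we may treat $z,E_1,\dots,E_\nu$ as indeterminates over $\E$. Every neuron has the form
\[
1-\frac1{1+\varsigma E_1^{\alpha_1}\cdots E_\nu^{\alpha_\nu}},\qquad0\neq\varsigma\in\E,\quad\alpha\in\mathbb Z^\nu .
\]

Fix a complex $L$th root of $-1$. For a rational function $\varphi$, let $\Res\varphi$ be the residue of $\varphi\,\dd E_1/E_1$ at that root. This operation is linear over $\E(z,E_2,\dots,E_\nu)$ and vanishes on that field, which contains the entries of $J$, $d$, $d_g$, and $\dot a$. A neuron can have a pole at the root only if $\alpha_1\neq0$ and $\alpha_2=\dots=\alpha_\nu=0$, and its residue is then $1/\alpha_1$. Therefore $\Res g(z)$ is a constant vector. Since the preactivations of $f$ are independent modulo $\E$, only $s_i^\ell$ contributes to the residue of $f$, and $\Res f(x)=W_i/L$. Taking residues in \eqref{eq:conj} gives
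\[
\Pi W_i=J\big(L\,\Pi_g\Res g(z)\big).
\]

By (G2), the vectors $\Pi W_i$ for these indices and the columns of $B$ together span $\R^n$. Each is the image under $J$ of a constant vector. Selecting a basis gives $JM_1=M_2$, with constant $n\times n$ matrices and $M_2$ invertible. Then $M_1$ is invertible and $J$ is constant. It follows that $h(z)-Jz$ is constant on $S$, which contradicts the minimality of $j$.

Thus $j=0$ and $x=Tz+a(t)$ on $S$ for a constant matrix $T$. The entries of $x$ are independent over $\E$, so $T$ is invertible.

\emph{Step 3: The identity extends away from the trajectory.}
By \eqref{eq:conj}, the function
\[
\Phi(t,\xi)\triangleq\Pi\big(f(T\xi+a(t))+d(t)\big)-T\Pi_g\big(g(\xi)+d_g(t)\big)-\dot a(t)
\]
vanishes when it is restricted to $S$ by setting $\xi=z$. List the neurons of $g(\xi)$, followed by those of $f(T\xi+a(t))$. Let $\mathcal A_j$ be the $\E$-algebra of germs in $(t,\xi)$ generated by $\xi$ and the first $j$ listed neurons. We claim that restriction is injective on every $\mathcal A_j$.

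For $j=0$, this follows from (I). Assume it for $\mathcal A_{j-1}$, which contains the first $j$ preactivations. Choose a basis $w_1,\dots,w_\nu$ of their $\QQ$-span modulo $\E$ in which they have integer coordinates. The restricted $w_l$ lie in $U$ and remain independent modulo $\E$. Every element of $\mathcal A_j$ is a polynomial over $\E$ in $\xi$ and the $e^{\pm w_l}$, divided by a product of positive factors $1+e^q$. If its restriction vanishes, the numerator is zero by (I). This proves the claim. By analyticity, $\Phi(t,\xi)=0$ for all $\xi\in\R^n$ and all $t$ near $t_1$.

\emph{Step 4: The drift separates from the disturbance.}
Differentiate $c^\top\Phi=0$ in both $t$ and $\xi$. The Hessian of $c^\top f$ then annihilates $\dot a(t)$ at every point of $\R^n$. The derivative of $c^\top f$ in the direction $\dot a(t)$ is thus constant on $\R^n$, and it is zero because $f$ is bounded. By (G3), $\dot a=0$.

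The identity $C(Tz+a)=C_gz$ and (I) give $CT=C_g$ and $Ca=0$. Together with $TB_g=B$, this gives $T\Pi_g=\Pi T$. Now $\Phi=0$ equates a function of $\xi$ with a function of $t$. Both are constant, and analyticity in $t$ gives \eqref{eq:separate}.

Both $x(t)$ and $Tz(t)+a$ solve $\dot\xi=\Pi(f(\xi)+d)+B\dot y_a$, and they agree at $t_1$. They therefore agree on $[0,t_f]$, which proves \eqref{eq:state}. Finally, a nonzero affine function of $x$ that vanished along the trajectory would vanish on $S$, contrary to the independence of the entries of $x$. \qed

\subsection{Necessity of the Additional Sensor}
\begin{theorem}\label{thm:converse}
Suppose that $\rank CB=\rank C$. For every sigmoid network $g$ on $\R^n$, every elementary $d_g$, and every $z(0)$ with $Cz(0)=y(0)$, there is a continuous $v_g$ such that the model with $B_g=B$ and $C_g=C$ explains $y$. If $\rank C<n$, the state of some such model is not an affine function of $x$.
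\end{theorem}
\begin{proof}
Since $\im CB=\im C$, there is a matrix $H$ with $CBHC=C$. The feedback $v_g=H\big(\dot y-C(g(z)+d_g)\big)$ produces a globally Lipschitz equation, and its solution satisfies $C\dot z=\dot y$. This proves the first claim.

Take $g=0$ and $d_g(t)=jt^{j-1}\nu$, with $0\neq\nu\in\ker C$ and $j\geq1$. Then $z(t)=z(0)+BH(y(t)-y(0))+t^j\nu$. As $j$ varies, the entries of these states span an infinite-dimensional space of functions. The scalar affine functions of $x(t)$ span a space of dimension at most $n+1$.
\end{proof}

For fixed $C$ and almost every $B$, $\rank CB=\min\{\rank C,k\}$. If $\rank C=n$, the state is measured directly. Otherwise, Theorem~\ref{thm:main} applies when $\rank C\geq k+1$, and Theorem~\ref{thm:converse} applies when $\rank C\leq k$. This gives the threshold $\min\{k+1,n\}$.

\section{Stability Analysis}\label{sec:stability}
The residual $\varepsilon$ is now restored. Let $\mu\triangleq\delta+\bar\varepsilon$.

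\begin{theorem}\label{thm:observer}
Suppose that Assumptions~\ref{as:width}--\ref{as:class} hold, and let $\theta$ and $x(0)$ be as in Theorem~\ref{thm:main}. There is $\gamma\in(0,1]$ such that, for every finite $t_h\geq t_f$, there are $K,\mu_0>0$ with the following property. If $\mu\leq\mu_0$, the observer \eqref{eq:trigger}--\eqref{eq:train} satisfies
\begin{equation}\label{eq:bound}
\|T\hat x_i(t)+a-x(t)\|\leq K\mu^\gamma\qquad\text{for all }t\in[0,t_h]\text{ and all }i,
\end{equation}
for a constant pair $(T,a)$ with $CT=C$, $Ca=0$, and $\|T\|,\|T^{-1}\|\leq K$. The constants may depend on the system, its initial state, $d$, $v$, $t_f$, and the model family.

The bound holds for all $t\geq0$ if, in addition,
\begin{itemize}
\item[(i)] $x$ and $d$ are bounded;
\item[(ii)] $\vartheta\mapsto d_\vartheta$ is locally Lipschitz in the supremum norm on $[0,\infty)$;
\item[(iii)] $\dot\xi=\Pi\nabla f(x(t))\xi$ is uniformly exponentially stable on $\ker C_a$.
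\end{itemize}
In that case, $K$ and $\mu_0$ also depend on the constants in (i)--(iii).
\end{theorem}
\begin{proof}
Let $x^\circ$ and $y^\circ$ be the state and output obtained with $\varepsilon=0$ and the same $x(0)$, $d$, and $v$. By Gr\"onwall's inequality, $\tilde y-y^\circ=O(\mu)$ on $[0,t_f]$, and
\[
\big|\mathcal J(\vartheta,\tilde y)^{1/2}-\mathcal J(\vartheta,y^\circ)^{1/2}\big|=O(\mu)
\]
uniformly on $\Theta$. The function $\mathcal J(\cdot,y^\circ)$ has a zero in $\Theta$ by Assumption~\ref{as:class}. Hence $\mathcal J(\hat\vartheta,y^\circ)=O(\mu^2)$.

Solutions of \eqref{eq:observer} depend analytically on $\vartheta$, so $\mathcal J(\cdot,y^\circ)$ is real analytic. The \L ojasiewicz inequality \cite{bierstone} states that, on a compact set, the distance to the nonempty zero set of a real analytic function is at most a constant times a positive power of its absolute value. Thus there is a zero $\vartheta_*$ with $\|\hat\vartheta-\vartheta_*\|=O(\mu^\gamma)$, and it lies in a fixed compact set $Z$ of zeros. A star denotes quantities evaluated at $\vartheta_*$.

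For each $\vartheta_*\in Z$, the signal $\hat x(\cdot\,;\vartheta_*,y^\circ)$ is the state of a model that explains $y^\circ$, with $C_g=C$ and $v_g=\dot y_a^\circ-C_a(g_*+d_*)$. Theorem~\ref{thm:main} provides $(T,a)$. Choose $n+1$ times in $[0,t_f]$ at which the values of $x^\circ$ are affinely independent. The inverse of the affine map sends these fixed points to the corresponding values of $\hat x(\cdot\,;\vartheta_*,y^\circ)$, so it depends continuously on $\vartheta_*$. It is invertible at every point of the compact set $Z$. Therefore $T$, $T^{-1}$, and $a$ are bounded on $Z$.

Express the actual state in model coordinates as $z\triangleq T^{-1}(x-a)$, and set $e\triangleq\zeta-\Pi_*z\in\ker C_a$, where $\zeta$ is the state of the running observer. Since $T\Pi_*=\Pi T$, equations \eqref{eq:plant} and \eqref{eq:separate} give
\[
\Pi_*\dot z=\Pi_*\big(g_*(z)+d_*\big)+O(\bar\varepsilon).
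\]
Moreover, $z=\Pi_*z+B_*y_a$. On $[0,t_h]$, and as long as $\|e\|\leq1$, it follows that $\hat x_i-z=e+O(\mu^\gamma)$ and
\begin{equation}\label{eq:edot}
\dot e=\Pi_*\big(g_*(z+e)-g_*(z)\big)+O(\mu^\gamma),\qquad e(0)=O(\mu^\gamma).
\end{equation}
For small $\mu$, Gr\"onwall's inequality keeps $\|e\|$ below $1$ and gives \eqref{eq:bound}.

Under (i) and (ii), the remainders above are uniform on $[0,\infty)$. By \eqref{eq:separate} and \eqref{eq:edot}, the signal $\xi\triangleq Te\in\ker C_a$ satisfies
\[
\dot\xi=\Pi\nabla f(x(t))\xi+O(\|\xi\|^2+\mu^\gamma).
\]
Variation of constants and (iii) give $\bar\xi(t)\leq K_1(\mu^\gamma+\bar\xi(t)^2)$ for $\bar\xi(t)\triangleq\sup_{[0,t]}\|\xi\|$, with $K_1$ independent of $t$ and $\bar\xi(0)\leq K_1\mu^\gamma$. For small $\mu$, continuity prevents $\bar\xi$ from reaching $2K_1\mu^\gamma$. This proves the last claim.
\end{proof}

\begin{remark}
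Since $\hat\vartheta-\vartheta_*=O(\mu^\gamma)$, the learned drift and disturbance satisfy \eqref{eq:separate} up to $O(\mu^\gamma)$ on compact sets, including regions that the trajectory never visits. Condition (ii) holds for adjustable amplitudes and phases at fixed frequencies. It fails for adjustable frequencies, for which only the finite-horizon bound is claimed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
A sensor network need not cover the state of an uncertain system whose drift is a generic sigmoid DNN with at least $2n-1$ neurons per layer. With $k<n$ rough disturbance channels in general position, $k+1$ independent sensors are necessary and sufficient to determine the state up to an affine map, with a null set of initial states excluded when $k=0$. An elementary disturbance requires no further sensor. Outside the rough channels, it is separated from the drift up to a constant. This justifies, in the present setting, the use of separate networks proposed in \cite{zegers}.

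The result has several limits. The model may not have more states or disturbance channels than the system. A smooth disturbance that is not elementary is covered only if it is small or shares a channel with a rough signal. The constants in Theorem~\ref{thm:observer} are not explicit, so the theorem does not quantify how well a given physical drift must be approximated by a network. The training problem \eqref{eq:train} is nonconvex, and no efficient algorithm or numerical study is offered. Future work could address these points, reduce the width requirement, and replace condition (iii) with output injection.

\end{document}
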